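\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Kbf}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title{Misspecified nonparametric hidden Markov models\\ solve an isoperimetric problem at high sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a hidden Markov model is fitted to data that it did not generate, maximum likelihood targets the best approximation of the true distribution in Kullback--Leibler rate. We identify this approximation when the emission densities are nonparametric and the data are a stationary diffusion in $\R^d$, possibly with regime switching, observed with a small time step $\Delta$. The $K$ hidden states converge to the cells of a partition of $\R^d$ into $K$ sets of equal probability and least weighted perimeter. The limit depends on the marginal distribution alone, whatever the regimes or metastable sets of the process. We obtain the approximation error up to $o(\sqrt{\Delta\log(1/\Delta)})$, and show that the fitted sojourn times are $\Delta^{1/2+o(1)}$. For isotropic Gaussian autoregressions and $K\le d+1$, the states converge to the Voronoi cells of a regular simplex.
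\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a hidden Markov model (HMM) with $K$ states is fitted by maximum likelihood to a stationary sample $(Y_1,\dots,Y_n)$. The fitted states are usually given a meaning: behaviours of an animal (Pohle et al., 2017), or metastable conformations of a molecule (No\'e et al., 2013). The data rarely come from a HMM, since observations close in time tend to be dependent even within one regime. The object being interpreted is then the HMM closest to the truth in Kullback--Leibler rate. This paper asks what the states of that HMM are.

The theory of misspecified HMMs guarantees that this best approximation is found, without describing it. In parametric models, Mevel and Finesso (2004) and Douc and Moulines (2012) prove convergence to the minimizers of the Kullback--Leibler rate $\Kbf$. For nonparametric emission densities, Leh\'ericy (2021) proves an oracle inequality that compares the estimator with $\inf_\theta\Kbf(\theta)$, and bounds this infimum when the truth is a HMM. The nonparametric case is the natural one for our question, since the answer then depends only on the process and on $K$, and not on a chosen family of densities.

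The closest structural results concern the aggregation of a finite Markov chain into $K$ observed classes. There, minimizing the Kullback--Leibler rate amounts to maximizing the mutual information between consecutive classes (Deng et al., 2011), which rewards classes that are both balanced and persistent. See Geiger et al.\ (2015) and Amjad et al.\ (2020) for related criteria. These works lead to spectral and iterative algorithms. In another direction, Kontoyiannis and Meyn (2017) approximate a diffusion in operator norm by HMMs with many states. We know of no earlier identification of the best nonparametric $K$-state approximation of a diffusion, even for the Ornstein--Uhlenbeck process.

We give the answer for a stationary process $dZ_t=b_t\,dt+dW^*_t$ in $\R^d$, observed with time step $\Delta\to0$. The drift is only required to be locally bounded, and it may depend on hidden regimes. Let $\mu$ be the distribution of $Z_0$, and let $P_K(\mu)$ be the least $\mu$-weighted perimeter of a partition of $\R^d$ into $K$ sets of probability $1/K$. In short, our main results (Theorems~\ref{th:gamma} and~\ref{th:best}) state that
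\[
\inf_{\theta}\Kbf(\theta)=I_\Delta-\log K+\big(\tau P_K(\mu)+o(1)\big)\sqrt{\tfrac12\Delta\log(1/\Delta)},
\]
where $I_\Delta$ is the mutual information between an observation and its past, and $\tau\in[\pi^{-1/2},\sqrt2]$ is a universal constant. Moreover, the optimal emission distributions approach the conditional distributions $\mu(\cdot\,|A_x)$ on the cells of an optimal partition.

In particular, the likelihood ignores the true regimes at high frequency. If $Z$ spends 90\% of its time in one well and 10\% in another, the best two-state model cuts through the first well in order to give probability $1/2$ to each state.

The scale can be guessed as follows. Let two emission densities overlap in a layer of width $h$ around their interface. The overlap costs about $h$ per observation. The process crosses the layer about $\Delta/h$ times per observation, and each crossing forces a hidden transition, which costs about $\frac12\log(1/\Delta)$. The two costs balance when $h^2\approx\frac12\Delta\log(1/\Delta)$. The overlap thus filters out fast recrossings of the interface, as core sets do by design in molecular dynamics (Sch\"utte et al., 2011).

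Our proof is a $\Gamma$-convergence argument in the tradition of Modica (1987) and Baldo (1990). Perimeter limits are known for several nonlocal energies (Alberti and Bellettini, 1998; Esedo\=glu and Otto, 2015) and for graph cuts in clustering (Garc\'ia Trillos et al., 2016). Those energies are built from pair interactions, and balance, when present, is imposed by the user. The limiting log-likelihood of a HMM is instead a Lyapunov exponent, with no explicit expression, and it enforces the balance by itself. Our main steps are to reduce it to two-state optimal switching problems, and to show that these are governed by one-dimensional profiles.

Section~\ref{sec:not} sets up the framework and Section~\ref{sec:main} states the results. Section~\ref{sec:persp} lists open questions. Section~\ref{sec:proof} proves the main theorems, starting with an overview. The two-state lower bound, the construction of good parameters and the remaining proofs are in Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:rest}.

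\section{Notations and assumptions}\label{sec:not}

Throughout, $d\ge1$ and $K\ge2$ are fixed, and limits are taken as $\Delta\to0$ unless stated otherwise.
\begin{itemize}
\item $[K]=\{1,\dots,K\}$ and $Y_a^b=(Y_a,\dots,Y_b)$;
\item $B(z,r)$ is the open Euclidean ball, $B_R=B(0,R)$, and $\Hd$ is the Hausdorff measure of dimension $d-1$;
\item $W$ is a standard Brownian motion, in $\R$ or $\R^d$ according to context, and $\xi$ is a standard Gaussian vector;
\item $N(\sigma)$ is the number of jumps of a finite sequence or step function $\sigma$;
\item $L=\lceil\frac12\log(1/\Delta)\rceil$ and $\eps=\sqrt{\Delta L}$, so that $e^{-L}\le\sqrt\Delta\le e^{1-L}$.
\end{itemize}

\subsection{Assumptions on the true distribution}

The observations are $Y_i=Z_{(i-1)\Delta}$ for $i\ge1$, where the process $Z$ does not depend on $\Delta$. We write $\Pbb^*$ and $\E^*$ for the true probability and expectation.
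\begin{description}
\item[{[A$\star$drift]}] $(Z_t)_{t\ge0}$ is a stationary adapted process in $\R^d$ and $Z_t=Z_0+\int_0^tb_s\,ds+W_t^*$. Here $W^*$ is a Brownian motion of the filtration, $b$ is progressively measurable, and $|b_t|\le\beta(|Z_t|)$ for a nondecreasing function $\beta:\R_+\to\R_+$.
\item[{[A$\star$density]}] The distribution $\mu$ of $Z_0$ has a continuous and positive density $p$.
\end{description}
Both are assumed in the whole paper. The second is in fact a consequence of the first, by elliptic regularity (Bogachev et al., 2015, Chapter~1). The process need not be Markov or reversible. For instance, one may take $b_t=b(Z_t,R_t)$ for a hidden jump process $R$.

\subsection{Hidden Markov models and the limit of the log-likelihood}

Let $\Theta_K$ be the set of all $\theta=(\Q,\gamma)$, where $\Q$ is a transition matrix on $[K]$ and $\gamma=(\gamma_x)_{x\in[K]}$ is a vector of probability densities. No other constraint is imposed. We take densities with respect to $\mu$, which changes neither the maximizers of the likelihood nor $\Kbf$. For an initial distribution $\pi$ with positive entries, let
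\[
l(\theta)=\lim_{n\to\infty}\frac1n\E^*\log\sum_{x_1^n\in[K]^n}\pi(x_1)\prod_{i=1}^{n-1}\Q(x_i,x_{i+1})\prod_{i=1}^n\gamma_{x_i}(Y_i),
\qquad \D(\theta)=\log K-l(\theta).
\]
The Kullback--Leibler rate is
\[
\Kbf(\theta)=I_\Delta-\log K+\D(\theta),\qquad I_\Delta=\lim_{n\to\infty}\frac1nKL(\Pbb^*_{Y_1^n}\|\mu^{\otimes n}).
\]
Since $I_\Delta$ does not depend on $\theta$, we state our results for the \emph{deficit} $\D$. This also avoids having to assume that $I_\Delta$ is finite.

Write $\bar\gamma=K^{-1}\sum_x\gamma_x$ and $w_x=\gamma_x/(K\bar\gamma)$, with $w_x=1/K$ where $\bar\gamma=0$. Then $w(z)$ is a probability vector for every $z$. For probability vectors $a_1,\dots,a_n$ on $[K]$, set
\[
\Phi_\Q(a_1,\dots,a_n)=-\log\sum_{x_1^n}\prod_{i=1}^{n-1}\Q(x_i,x_{i+1})\prod_{i=1}^na_i(x_i).
\]

\begin{lemma}\label{lem:dec}
The limit $l(\theta)$ exists in $[-\infty,\log K]$ and does not depend on $\pi$. Moreover,
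\[
\D(\theta)=KL(\mu\|\bar\gamma\mu)+\sup_{n\ge1}\frac1n\E^*\Phi_\Q(w(Y_1),\dots,w(Y_n)),
\]
and both terms are nonnegative.
\end{lemma}

\begin{proof}
The likelihood is $K^n\prod_i\bar\gamma(Y_i)\,e^{-\Phi_\Q(w(Y_1),\dots,w(Y_n))}$, up to a factor in $[\min\pi,1]$. The entries of $\Q$ are at most one, so $\Phi_\Q$ is nonnegative and superadditive under concatenation. Stationarity and Fekete's lemma conclude.
\end{proof}

\subsection{Balanced partitions}

A measurable partition $A=(A_x)_{x\in[K]}$ of $\R^d$ is \emph{balanced} if $\mu(A_x)=1/K$ for all $x$. Its perimeter is
\[
\Per(A)=\frac12\sum_{x}\int_{\partial^*A_x}p\,d\Hd
\]
if all the cells have locally finite perimeter, and $+\infty$ otherwise. Here $\partial^*$ is the reduced boundary; see Maggi (2012) for the standard facts on such sets that we use. When $d=1$, $\Per(A)$ is the sum of the values of $p$ at the cut points.

Let $P_K(\mu)$ be the infimum of $\Per$ over balanced partitions. It is finite, as concentric shells show. It is attained, by compactness and lower semicontinuity, and therefore positive. We call the minimizers \emph{optimal partitions}.

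We write $\theta_\Delta\to A$ when $\gamma_{\Delta,x}\to K\one_{A_x}$ in $\mathbf L^1(\mu)$ for all $x$. This means that the emission distributions converge in total variation to $\mu(\cdot\,|A_x)$. Finally, let
\[
\dist(\theta)=\inf_{A\text{ optimal}}\ \sum_x\|\gamma_x-K\one_{A_x}\|_{\mathbf L^1(\mu)}.
\]

\subsection{The constant $\tau$}\label{sec:tau}

Let $T\ge2$ be an integer. For $u\in[0,1]$, let $c_T(u,1)=T\wedge\log\frac1u$ and $c_T(u,0)=T\wedge\log\frac1{1-u}$. For a measurable $f:[0,T]\to[0,1]$, let
\begin{equation}\label{eq:Lambda}
\Lambda_T(f)=\inf_\sigma\Big\{\int_0^Tc_T(f(t),\sigma_t)\,dt+N(\sigma)\Big\},
\end{equation}
where $\sigma$ ranges over the right-continuous step functions with values in $\{0,1\}$. A \emph{profile} is a nondecreasing function $v:\R\to[0,1]$ with $v\le\frac12$ on $(-\infty,0)$ and $v\ge\frac12$ on $(0,\infty)$. Set
\begin{equation}\label{eq:tau}
J_T(v)=\frac1T\int_\R\E\,\Lambda_T\big(t\mapsto v(s+W_t)\big)\,ds,\qquad \tau_T=\inf_{v\text{ profile}}J_T(v),\qquad\tau=\sup_{T\ge2}\tau_T.
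\end{equation}
These numbers depend neither on $d$ and $K$ nor on the process. We shall see that $\tau=\lim_T\tau_T$ and that $\pi^{-1/2}\le\tau\le\sqrt2$.

\section{Main results}\label{sec:main}

\subsection{Limit of the best approximations}

The first theorem says that $\D/\eps$ $\Gamma$-converges to $\tau\Per$.

\begin{theorem}\label{th:gamma}
Assume \textup{[A$\star$drift]} and \textup{[A$\star$density]}. The following hold along any sequence $\Delta\to0$.
\begin{enumerate}
\item If $\D(\theta_\Delta)=O(\eps)$, then $\Q_\Delta=\mathrm{Id}+O(\eps)$, and a subsequence of $(\theta_\Delta)$ converges to a balanced partition.
\item If $\theta_\Delta\to A$, then $\liminf\D(\theta_\Delta)/\eps\ge\tau\Per(A)$.
\item For every balanced partition $A$ with $\Per(A)<\infty$, there exist $\theta_\Delta\to A$ such that $\D(\theta_\Delta)/\eps\to\tau\Per(A)$.
\end{enumerate}
\end{theorem}

The second theorem describes the minimizers and near minimizers.

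\begin{theorem}\label{th:best}
Under the same assumptions,
\[
\inf_{\theta\in\Theta_K}\D(\theta)=\big(\tau P_K(\mu)+o(1)\big)\sqrt{\tfrac12\Delta\log(1/\Delta)}.
\]
Moreover, if $\D(\theta_\Delta)\le\inf_{\Theta_K}\D+o(\eps)$, then:
\begin{enumerate}
\item $\dist(\theta_\Delta)\to0$;
\item $1-\Q_\Delta(x,x)=\Delta^{1/2+o(1)}$ for all $x\in[K]$.
\end{enumerate}
In contrast, if the emission distributions of $\theta_\Delta$ are mutually singular, then $\D(\theta_\Delta)/\eps\to\infty$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}.

In the time unit of $Z$, the fitted mean sojourn time in state $x$ is $\Delta/(1-\Q_\Delta(x,x))=\Delta^{1/2+o(1)}$. It is thus set by the sampling step rather than by the time scales of the process. The last assertion shows that the emission densities have to overlap, although their limits do not. Aggregation into observed classes misses the correct order of the deficit.

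\subsection{Gaussian autoregressions}

Consider the stationary process $Y_{i+1}=\rho Y_i+\sqrt{1-\rho^2}\,\xi^{(i)}$ in $\R^d$, with independent standard Gaussian innovations. It satisfies the forgetting, mixing and tail assumptions of Leh\'ericy (2021). In this case the optimal partitions are known.

\begin{corollary}\label{cor:gauss}
Let $2\le K\le d+1$, and let $m_K$ be the expected maximum of $K$ independent standard Gaussian variables. As $\rho\to1$,
\[
\inf_{\theta\in\Theta_K}\Kbf(\theta)=\frac d2\log\frac1{1-\rho^2}-\log K+\Big(\frac{\tau m_K}{\sqrt2}+o(1)\Big)\sqrt{(1-\rho)\log\frac1{1-\rho}}.
\]
Up to orthogonal transformations, the states of the near minimizers of Theorem~\ref{th:best} converge to the Voronoi cells of the $K$ vertices of a regular simplex centred at the origin.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

For $d\ge2$, the best approximations therefore break the rotational symmetry of the true distribution.

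\subsection{Maximum likelihood estimation}

Theorem~\ref{th:best} applies to every estimator whose Kullback--Leibler rate approaches the infimum over $\Theta_K$. Here is a simple example.

Let $\lambda$ be a probability measure with a positive density such that $KL(\mu\|\lambda)<\infty$. Let $(\mathcal P_M)_{M\ge1}$ be nested finite partitions of $\R^d$, with cells of positive measure, that generate the Borel sets. Let $\Theta_{K,M}$ be the set of parameters such that $\Q\ge1/(KM)$ entrywise, and whose emission densities with respect to $\lambda$ are at least $1/M$ and constant on the cells of $\mathcal P_M$. Let $\hat\theta_{M,n}$ maximize the likelihood of $Y_1^n$ over $\Theta_{K,M}$, with uniform initial distribution.

\begin{corollary}\label{cor:mle}
Assume also that $(Y_i)_{i\ge1}$ is ergodic for every $\Delta$. There is a deterministic function $r$ with $r(\Delta)\to0$ such that for every $\Delta$, almost surely,
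\[
\limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \dist(\hat\theta_{M,n})\le r(\Delta).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

\section{Perspectives}\label{sec:persp}

We do not know the exact value of $\tau$. The upper bound $\sqrt2$ comes from a switching rule that only looks at the past, whereas the infimum in~\eqref{eq:Lambda} may use the whole path.

The proof uses the process only through its marginal density and its Brownian behaviour at small scales. For a state-dependent diffusion matrix, we expect the perimeter to be measured in the associated Riemannian metric. Other local behaviours, such as fractional Brownian motion, should change the scale $\eps$. Independent measurement noise of fixed size is outside our setting and may well change the conclusion.

Finally, we keep $K$ fixed, and Corollary~\ref{cor:mle} lets $n\to\infty$ before $\Delta\to0$. It would be useful to know how many observations are needed to see the optimal partition, and how fast $K$ may grow.

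\section{Proof of Theorems~\ref{th:gamma} and~\ref{th:best}}\label{sec:proof}

\subsection{Overview of the proof}

We drop the index $\Delta$ from $\Q$, $\gamma$ and $w$. The first step is to show that a small deficit makes hidden transitions expensive.

\begin{lemma}\label{lem:Q}
If $\D(\theta_\Delta)=O(\eps)$, then $\bar\gamma\to1$ in $\mathbf L^1(\mu)$ and $\Q=\mathrm{Id}+O(\eps)$.
\end{lemma}

\begin{proof}
See Section~\ref{sec:pQ}.
\end{proof}

Since $\eps=O(\sqrt L\,e^{-L})$, the following condition then holds for small $\Delta$, with all $\kappa_x=0$:
\begin{equation}\label{eq:Qbound}
\Q(x,x')\le L^2e^{-L(1+\kappa_x/2)}\qquad\text{for all }x\ne x'.
\end{equation}
We allow fixed constants $\kappa_x\ge0$, but positive values are only needed for the sojourn times. Let $N_\downarrow(\sigma)$ be the number of jumps from $1$ to $0$. For $\kappa\ge0$, define $\Lambda_T^\kappa$, $J_T^\kappa$ and $\tau^\kappa_T$ as in \eqref{eq:Lambda} and \eqref{eq:tau}, with $N+\kappa N_\downarrow$ in place of $N$.

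Fix an integer $T\ge2$. We work on windows of $m=TL$ observations. For $u\in[0,1]^m$, let
\[
\Psi^\kappa(u)=\min_{\sigma\in\{0,1\}^m}\Big\{\sum_{i=1}^mc_T(u_i,\sigma_i)+L\big(N(\sigma)+\kappa N_\downarrow(\sigma)\big)\Big\}.
\]
Let $S_i=\eps W_{(i-1)/L}$, a Gaussian random walk in $\R^d$ with $S_1=0$ and steps of covariance $\Delta\,\mathrm{Id}$. For a measurable $u:\R^d\to[0,1]$, define the energy density
\[
e^\kappa(u,z)=\frac1{m\eps}\,\E\,\Psi^\kappa\big(u(z+S_1),\dots,u(z+S_m)\big).
\]
The second step bounds the deficit from below by $K$ such two-state energies.

\begin{lemma}\label{lem:red}
Assume \eqref{eq:Qbound}. For all $R\ge1$ and $T\ge2$,
\[
\frac{\D(\theta_\Delta)}\eps\ge\frac{1-o(1)}2\sum_{x\in[K]}\int_{B_R}e^{\kappa_x}(w_x,z)\,p(z)\,dz-o(1).
\]
\end{lemma}

\begin{proof}
See Section~\ref{sec:pred}.
\end{proof}

The next proposition is the geometric part of the lower bound.

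\begin{proposition}\label{prop:lower}
Let $u_\Delta:\R^d\to[0,1]$ satisfy $\int_{B_R}e^\kappa(u_\Delta,z)\,dz=O(1)$ for every $R$. Along a subsequence, $u_\Delta\to\one_G$ in $\mathbf L^1_{\rm loc}$ for a set $G$ of locally finite perimeter, and the measures $e^\kappa(u_\Delta,z)\,dz$ converge vaguely to a measure
\[
\nu\ \ge\ \tau_T^\kappa\,\Hd|_{\partial^*G}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For the upper bound, call a partition \emph{polyhedral} if its label is locally constant outside a finite union of compact convex polytopes of dimension $d-1$, the \emph{faces}. After subdividing and discarding faces, we may assume that they meet only along their relative boundaries and that each one separates two different labels.

\begin{proposition}\label{prop:upper}
There is a numerical sequence $\delta_T\to0$ with the following property. For every $T\ge2$ and every balanced polyhedral partition $A$, there exist $\theta_\Delta\to A$ such that
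\[
\limsup\D(\theta_\Delta)/\eps\le(\tau_T+\delta_T)\Per(A).
\]
\end{proposition}

\begin{lemma}\label{lem:dens}
Every balanced partition $A$ with $\Per(A)<\infty$ is the limit in $\mathbf L^1(\mu)$ of balanced polyhedral partitions $A^j$ such that $\limsup_j\Per(A^j)\le\Per(A)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper} for both statements.
\end{proof}

\begin{lemma}\label{lem:const}
For all $T\ge2$, $(1-2/T)\pi^{-1/2}\le\tau_T\le\sqrt2$. If $\alpha=1+\kappa/2$ and $T/\alpha\ge2$ is an integer, then $\tau_T^\kappa\ge\sqrt\alpha\,\tau_{T/\alpha}-\kappa/\sqrt T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

Let us now prove Theorem~\ref{th:gamma}. Assume $\D(\theta_\Delta)=O(\eps)$. Since $p$ is locally bounded below, Lemmas~\ref{lem:Q} and~\ref{lem:red} show that Proposition~\ref{prop:lower} applies to each $w_x$. Along a subsequence, $w_x\to\one_{A_x}$ in $\mathbf L^1(\mu)$. The sets $A_x$ form a partition because $\sum_xw_x=1$. As $\bar\gamma\to1$, we get $\gamma_x=K\bar\gamma w_x\to K\one_{A_x}$ in $\mathbf L^1(\mu)$. Since $\int\gamma_x\,d\mu=1$, the partition is balanced. This is the first point.

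Now let $\theta_\Delta\to A$. We may pass to a subsequence along which $\D(\theta_\Delta)/\eps$ tends to its lower limit, and assume that this limit is finite. Lemma~\ref{lem:red} and Proposition~\ref{prop:lower}, followed by $R\to\infty$, show that under \eqref{eq:Qbound},
\begin{equation}\label{eq:liminf}
\liminf\frac{\D(\theta_\Delta)}\eps\ge\frac12\sum_x\tau_T^{\kappa_x}\int_{\partial^*A_x}p\,d\Hd\qquad\text{for every }T\ge2.
\end{equation}
Taking $\kappa_x=0$ and the supremum over $T$ gives the second point. The third follows from the second, Proposition~\ref{prop:upper}, Lemma~\ref{lem:dens} and a diagonal argument.

Comparing the second point with Proposition~\ref{prop:upper} gives $\tau_T\le\tau\le\tau_T+\delta_T$. Hence $\tau=\lim_T\tau_T$, and Lemma~\ref{lem:const} gives the bounds announced in Section~\ref{sec:tau}.

We turn to Theorem~\ref{th:best}. The third point of Theorem~\ref{th:gamma} gives $\inf\D\le(\tau P_K(\mu)+o(1))\eps$. By the first two points, every sequence of near minimizers has a subsequence converging to a balanced partition $A$ such that $\tau\Per(A)\le\liminf\D(\theta_\Delta)/\eps\le\tau P_K(\mu)$. So $A$ is optimal. This proves the expansion and $\dist(\theta_\Delta)\to0$.

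Lemma~\ref{lem:Q} gives $1-\Q(x,x)\le\Delta^{1/2+o(1)}$. Suppose that $1-\Q(k,k)\le\Delta^{1/2+\eta}$ along a subsequence, for some $k$ and some $\eta>0$. We may assume $\theta_\Delta\to A$ with $A$ optimal. Then \eqref{eq:Qbound} holds with a rational $\kappa_k\in(0,4\eta]$ and $\kappa_x=0$ for $x\ne k$. Let $\alpha=1+\kappa_k/2$, and let $T\to\infty$ in \eqref{eq:liminf} along integers such that $T/\alpha$ is an integer. By Lemma~\ref{lem:const},
\[
\tau P_K(\mu)\ge\tau\Per(A)+\frac{(\sqrt\alpha-1)\tau}2\int_{\partial^*A_k}p\,d\Hd.
\]
The last integral is positive because $0<\mu(A_k)<1$, which is a contradiction.

The assertion on mutually singular emissions is proved in Section~\ref{sec:sing}.

\subsection{Proofs}

We first record three tools. Gaussian tail bounds give
\begin{equation}\label{eq:range}
\Pbb\Big(\max_{i\le m+1}|S_i|>\eps L\Big)=O(\Delta),\qquad\text{and }\eps L\to0.
\end{equation}

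Next, let $\chi$ be a smooth compactly supported probability density and $\chi_h=h^{-d}\chi(\cdot/h)$. The function $\chi+|\nabla\chi|$ is bounded by a multiple of the Gaussian density, and $\int\nabla\chi=0$. Therefore, for all bounded measurable $u$ and all $h>0$,
\begin{equation}\label{eq:moll}
|u*\chi_h(z)-u(z)|+h|\nabla(u*\chi_h)(z)|\le C\,\E|u(z)-u(z+h\xi)|.
\end{equation}

Finally, the drift is negligible on a window.

\begin{lemma}\label{lem:loc}
Fix $R\ge1$ and $T\ge2$. Uniformly over $k\le m+1$ and measurable $F:(\R^d)^k\to[0,1]$,
\[
\E^*\big[F(Y_1^k)\one_{|Y_1|<R}\big]=(1+O(\Delta^{1/4}))\int_{B_R}\E F(z+S_1,\dots,z+S_k)\,p(z)\,dz+O(\Delta).
\]
Moreover, $\Pbb^*(|Y_1|\ge R,\ \min_{i\le m+1}|Y_i|\le R-1)=O(\Delta)$.
\end{lemma}

\begin{proof}
Let $h=m\Delta$. Outside an event of probability $O(\Delta)$, we have $\sup_{t\le h}|W_t^*|\le1/4$. If $h\beta(R+1)<1/2$, the process $Z$ then cannot cross either of the shells $\{R-1\le|z|\le R\}$ and $\{R\le|z|\le R+1\}$ during $[0,h]$. This proves the second claim. It also shows that, outside this event and when $|Z_0|<R$, $Z$ coincides on $[0,h]$ with
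\[
\tilde Z_t=Z_0+\int_0^t\tilde b_s\,ds+W^*_t,\qquad\tilde b_s=b_s\one_{|Z_s|\le R+1}.
\]
The drift $\tilde b$ is bounded. Let $\tilde\Pbb$ have density $\mathcal Z=\exp(-\int_0^h\tilde b\cdot dW^*-\frac12\int_0^h|\tilde b|^2ds)$ with respect to $\Pbb^*$. By Girsanov's theorem, under $\tilde\Pbb$, $\tilde Z-Z_0$ is a Brownian motion on $[0,h]$, independent of $Z_0\sim\mu$. The stochastic integral has quadratic variation $O(\Delta L)$. The exponential martingale inequality thus gives $|\log\mathcal Z|\le\Delta^{1/4}$ outside an event of probability $O(\Delta)$ under both measures. The first claim follows.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:Q}}\label{sec:pQ}

Lemma~\ref{lem:dec} and Pinsker's inequality give $\bar\gamma\to1$ in $\mathbf L^1(\mu)$. Since $\int w_x\bar\gamma\,d\mu=1/K$, it follows that $\int w_x\,d\mu\to1/K$. Lemma~\ref{lem:dec} with $n=2$ and the inequality $-\log t\ge1-t$ give
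\[
2\D(\theta_\Delta)\ge\sum_{x,x'}(1-\Q(x,x'))\,\E^*[w_x(Y_1)w_{x'}(Y_2)].
\]
All the terms are nonnegative, so it is enough to bound $\E^*[w_x(Y_1)w_x(Y_2)]$ away from zero.

Choose $R$ with $\mu(B_R^c)\le1/(2K)$ and let $f=w_x\one_{B_R}$. As $p$ is bounded on $B_R$, $\int f(z)\,dz$ is bounded away from zero. Let $\varphi_t$ be the Gaussian density with covariance $t\,\mathrm{Id}$. By Lemma~\ref{lem:loc}, for some $c>0$,
\[
\E^*[w_x(Y_1)w_x(Y_2)]+O(\Delta)\ge c\int f\,(f*\varphi_\Delta)=c\int(f*\varphi_{\Delta/2})^2\ge\frac c{|B_{R+1}|}\Big(\int_{B_{R+1}}f*\varphi_{\Delta/2}\Big)^2.
\]
The last integral is $\int f-o(1)$, which concludes the proof.

\subsubsection{Proof of Lemma~\ref{lem:red}}\label{sec:pred}

Let $a_1,\dots,a_m$ be probability vectors. Define the cost of a path $x=x_1^m$ by
\[
H(x)=-\sum_{i=1}^m\log a_i(x_i)+L\sum_{i:\,x_i\ne x_{i+1}}(1+\kappa_{x_i}/2),
\]
and let $\phi=\min_xH(x)$. We first show that, uniformly in $a$,
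\begin{equation}\label{eq:zerotemp}
\Phi_\Q(a_1,\dots,a_m)\ge(1-o(1))\,\phi.
\end{equation}
The error has to be multiplicative, because $\phi$ is very small on most windows.

Let $\delta=5(\log L)/L$. By \eqref{eq:Qbound} and $H(x)\ge LN(x)$, the path $x$ contributes at most
\[
L^{2N(x)}e^{-H(x)}\le L^{-3N(x)}e^{-(1-\delta)\phi}
\]
to $e^{-\Phi_\Q}$. Moreover, $\sum_xL^{-3N(x)}\le K(1+KL^{-3})^m\le2K$ for large $L$. Hence $\Phi_\Q\ge(1-\delta)\phi-\log(2K)$, which proves \eqref{eq:zerotemp} when $\phi\ge\sqrt L$.

If $\phi<\sqrt L$, the optimal path is constant, so $\prod_ia_i(k)=e^{-\phi}$ for some $k$. The nonconstant paths together contribute at most $L^2e^{-L}(1-e^{-\phi})\le L^2e^{-L}\phi$. By the arithmetic-geometric mean inequality, each of the other constant paths contributes at most $\prod_i(1-a_i(k))\le(\phi/m)^m\le\phi e^{-L}$ for large $L$. Thus
\[
e^{-\Phi_\Q}\le e^{-\phi}\big(1+\phi\,(L^2+K)e^{\sqrt L-L}\big),
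\]
and \eqref{eq:zerotemp} follows in this case too.

Next, given a path $x$, let $\sigma^k_i=\one_{x_i=k}$. A jump of $x$ from $k$ to $k'$ is a downward jump of $\sigma^k$ and an upward jump of $\sigma^{k'}$. The transition part of $H(x)$ therefore equals $\frac L2\sum_k(N(\sigma^k)+\kappa_kN_\downarrow(\sigma^k))$. For the emission part, note that
\[
\prod_{k\ne x_i}(1-a_i(k))\ge1-\sum_{k\ne x_i}a_i(k)=a_i(x_i),
\]
so that $\sum_kc_T(a_i(k),\sigma_i^k)\le-2\log a_i(x_i)$. Consequently,
\begin{equation}\label{eq:split}
\phi\ge\frac12\sum_k\Psi^{\kappa_k}(a_1(k),\dots,a_m(k)).
\end{equation}

To conclude, use Lemma~\ref{lem:dec} with $n=m$, then \eqref{eq:zerotemp} and \eqref{eq:split} with $a_i=w(Y_i)$. Finally, apply Lemma~\ref{lem:loc} to the functions $(mT)^{-1}\Psi^{\kappa_k}(w_k(y_1),\dots,w_k(y_m))$, which take values in $[0,1]$. The additive error is $O(\Delta/\eps)=o(1)$.

\subsubsection{Mutually singular emission distributions}\label{sec:sing}

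Suppose that the emission distributions are mutually singular and that $\D(\theta_\Delta)=O(\eps)$ along a sequence. By the proof of the first point of Theorem~\ref{th:gamma}, we may assume $w_x\to\one_{A_x}$ with $A$ balanced. Since $\bar\gamma>0$ almost everywhere, $w(z)$ is almost everywhere a Dirac mass. Lemma~\ref{lem:dec} with $n=2$ and \eqref{eq:Qbound} give
\[
2\D(\theta_\Delta)\ge(L-2\log L)\,\Pbb^*(w(Y_1)\ne w(Y_2)).
\]
This probability is therefore $O(\eps/L)=o(\sqrt\Delta)$. By Lemma~\ref{lem:loc} and \eqref{eq:moll} with $h=\sqrt\Delta$, we get $w_x*\chi_h\to\one_{A_x}$ and $\nabla(w_x*\chi_h)\to0$ in $\mathbf L^1_{\rm loc}$. So $\one_{A_x}$ is constant, which contradicts $\mu(A_x)=1/K$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

G. Alberti and G. Bellettini. A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. \emph{European J. Appl. Math.}, 9:261--284, 1998. See also Part I, The optimal profile problem, \emph{Math. Ann.}, 310:527--560, 1998.

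R. A. Amjad, C. Bl\"ochl, and B. C. Geiger. A generalized framework for Kullback--Leibler Markov aggregation. \emph{IEEE Trans. Automat. Control}, 65(7), 2020.

S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn--Hilliard fluids. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:67--90, 1990.

V. I. Bogachev, N. V. Krylov, M. R\"ockner, and S. V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

A. Braides, S. Conti, and A. Garroni. Density of polyhedral partitions. \emph{Calc. Var. Partial Differential Equations}, 56(2), 2017.

A. Burchard and H. Hajaiej. Rearrangement inequalities for functionals with monotone integrands. \emph{J. Funct. Anal.}, 233:561--582, 2006.

K. Deng, P. G. Mehta, and S. P. Meyn. Optimal Kullback--Leibler aggregation via spectral theory of Markov chains. \emph{IEEE Trans. Automat. Control}, 56:2793--2808, 2011.

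R. Douc and \'E. Moulines. Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. \emph{Ann. Statist.}, 40:2697--2732, 2012.

S. Esedo\=glu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. \emph{Comm. Pure Appl. Math.}, 68:808--864, 2015.

I. Fonseca and S. M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.}, 23:1081--1098, 1992.

N. Garc\'ia Trillos, D. Slep\v cev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. \emph{J. Mach. Learn. Res.}, 17(181), 2016.

B. C. Geiger, T. Petrov, G. Kubin, and H. Koeppl. Optimal Kullback--Leibler aggregation via information bottleneck. \emph{IEEE Trans. Automat. Control}, 60:1010--1022, 2015.

I. Kontoyiannis and S. P. Meyn. Approximating a diffusion by a finite-state hidden Markov model. \emph{Stochastic Process. Appl.}, 127:2482--2507, 2017.

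L. Leh\'ericy. Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. \emph{Electron. J. Stat.}, 15(2), 2021. arXiv:1807.03997.

B. G. Leroux. Maximum-likelihood estimation for hidden Markov models. \emph{Stochastic Process. Appl.}, 40:127--143, 1992.

F. Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

L. Mevel and L. Finesso. Asymptotical statistics of misspecified hidden Markov models. \emph{IEEE Trans. Automat. Control}, 49:1123--1132, 2004.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.}, 195:89--206, 2022. arXiv:1805.10961.

L. Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.}, 98:123--142, 1987.

F. No\'e, H. Wu, J.-H. Prinz, and N. Plattner. Projected and hidden Markov models for calculating kinetics and metastable states of complex molecules. \emph{J. Chem. Phys.}, 139:184114, 2013.

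J. Pohle, R. Langrock, F. M. van Beest, and N. M. Schmidt. Selecting the number of states in hidden Markov models: pitfalls, practical challenges and pragmatic solutions. arXiv:1701.08673, 2017.

C. Sch\"utte, F. No\'e, J. Lu, M. Sarich, and E. Vanden-Eijnden. Markov state models based on milestoning. \emph{J. Chem. Phys.}, 134:204105, 2011.

D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321, 1978.
\endgroup

\appendix

\section{Proof of the two-state lower bound (Proposition~\ref{prop:lower})}\label{app:lower}

We first prove compactness. We then obtain the sharp lower bound for functions close to the indicator of a ball, where symmetrization makes the problem one-dimensional. Alberti and Bellettini (1998) also use rearrangements to find optimal profiles, for pair interactions. Finally, we use the blow-up method of Fonseca and M\"uller (1992): if a small piece of interface were too cheap, copies of it pasted on a sphere would contradict the bound for the ball.

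In this appendix, $T$ and $\kappa$ are fixed, we omit $\kappa$ from $\Psi$ and $e$, and $C$ denotes constants that depend only on $d$ and $T$.

\subsection{Properties of the window cost}

\begin{lemma}\label{lem:Psi}
For all $u,u'\in[0,1]^m$:
\begin{enumerate}
\item $0\le\Psi(u)\le mT$ and $\Psi(0,\dots,0)=\Psi(1,\dots,1)=0$;
\item $|\Psi(u)-\Psi(u')|\le e^T\sum_i|u_i-u_i'|$, and likewise $\Lambda_T^\kappa$ is $e^T$-Lipschitz for the $\mathbf L^1$ norm;
\item $\Psi(u)\ge\sum_{i=1}^mu_i\wedge(1-u_i)$ and $\Psi(u)\ge\sum_{i=1}^L|u_i-u_{i+L}|$;
\item $\Psi(u\vee u')+\Psi(u\wedge u')\le\Psi(u)+\Psi(u')$;
\item $\Psi(u)=L\Lambda_T^\kappa(f)$, where $f=u_i$ on $[(i-1)/L,i/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first point follows by considering constant paths. The second holds because $c_T(\cdot,\sigma)$ is $e^T$-Lipschitz. The third follows from $|u-\sigma|\le c_T(u,\sigma)$ and
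\[
\sum_{i=1}^L|u_i-u_{i+L}|\le\sum_{i=1}^{2L}|u_i-\sigma_i|+LN(\sigma).
\]

For the fourth, note that $c_T(u,1)-c_T(u,0)$ is nonincreasing in $u$, and that the transition costs are nonnegative and vanish when $\sigma_i=\sigma_{i+1}$. The function minimized in $\Psi$ is therefore submodular in $(u,\sigma)$. If $\sigma$ and $\sigma'$ are optimal for $u$ and $u'$, use $\sigma\vee\sigma'$ for $u\vee u'$ and $\sigma\wedge\sigma'$ for $u\wedge u'$. This is the argument of Topkis (1978).

In the fifth, $L\Lambda_T^\kappa(f)\le\Psi(u)$ is clear. Conversely, replace a step function $\sigma$ on each interval $[(i-1)/L,i/L)$ by the cheapest value that it takes there. This increases neither the integral nor the number of jumps in either direction.
\end{proof}

\subsection{Compactness}

Let $g(z)=\E|u_\Delta(z)-u_\Delta(z+\eps\xi)|$. The increment $S_{i+L}-S_i$ is independent of $S_i$ and distributed as $\eps\xi$. By the third point of Lemma~\ref{lem:Psi} and \eqref{eq:range}, for small $\Delta$,
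\[
\int_{B_{R+1}}e(u_\Delta,z)\,dz\ge\frac1{m\eps}\sum_{i=1}^L\int_{B_{R+1}}\E\,g(z+S_i)\,dz\ge\frac1{2T\eps}\int_{B_R}g.
\]
Thus $\int_{B_R}g=O(\eps)$. In the same way, $\int_{B_R}u_\Delta\wedge(1-u_\Delta)=O(\eps)$.

By \eqref{eq:moll}, $u_\Delta*\chi_\eps$ is bounded in $BV_{\rm loc}$ and $u_\Delta*\chi_\eps-u_\Delta\to0$ in $\mathbf L^1_{\rm loc}$. A subsequence of $(u_\Delta)$ therefore converges to a function of $BV_{\rm loc}$ with values in $\{0,1\}$, say $\one_G$. Along a further subsequence, the locally bounded measures $e(u_\Delta,z)\,dz$ converge vaguely to a Radon measure $\nu$.

\subsection{The case of a ball}

Let $E$ be the unit ball and $|\partial E|=\Hd(\partial E)$. We use the extended Riesz inequality, which is due to Draghici for continuous integrands. The following is a special case of Theorem~2 of Burchard and Hajaiej (2006).

\medskip\noindent\emph{Let $F:\R_+^m\to\R$ be Lipschitz, with $F(0)=0$ and $F(u\vee u')+F(u\wedge u')\ge F(u)+F(u')$. Let $U\ge0$ be bounded with compact support, and let $\varphi$ be a radially nonincreasing probability density on $\R^d$. Then
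\[
\int F(U(z_1),\dots,U(z_m))\prod_{i=1}^{m-1}\varphi(z_{i+1}-z_i)\,dz_1\cdots dz_m
\]
does not decrease when $U$ is replaced by its symmetric decreasing rearrangement.}

\begin{lemma}\label{lem:ball}
Let $U_\Delta:\R^d\to[0,1]$ vanish outside $B_2$ and satisfy $\limsup\|U_\Delta-\one_E\|_1\le\eta$, with $\eta$ small enough depending on $d$. Then
\[
\liminf\int_{\R^d}e(U_\Delta,z)\,dz\ge(1-C\eta)\,\tau_T^\kappa\,|\partial E|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Psi}, the inequality above applies to $F(u)=-\Psi(u_1\wedge1,\dots,u_m\wedge1)$ and $\varphi=\varphi_\Delta$. It is thus enough to bound the energy of the rearrangement $U^*_\Delta$.

The volume of $\{U_\Delta>1/2\}$ is at least $|E|-2\eta-o(1)$. So $\{U^*_\Delta>1/2\}$ is a ball of radius $\varrho_\Delta\in[1-C\eta-o(1),2]$, and we can write
\[
U^*_\Delta(z)=v_\Delta\big((\varrho_\Delta-|z|)/\eps\big)
\]
for a profile $v_\Delta$. Take a subsequence realizing the lower limit. By Helly's theorem, we may assume that $\varrho_\Delta\to\varrho$ and that $v_\Delta$ converges to a profile $v$ at every continuity point of $v$.

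Let $z=(\varrho_\Delta-\eps s)\omega$, with $s\in\R$ and $|\omega|=1$ fixed. Almost surely and uniformly in $i\le m$,
\[
(\varrho_\Delta-|z+S_i|)/\eps=s-\omega\cdot W_{(i-1)/L}+o(1).
\]
Brownian motion spends no time in the countable set of discontinuities of $v$. Therefore the step function with values $U^*_\Delta(z+S_i)$ converges almost surely in $\mathbf L^1([0,T])$ to $t\mapsto v(s-\omega\cdot W_t)$. By the second and fifth points of Lemma~\ref{lem:Psi},
\[
\eps\,e(U^*_\Delta,z)\longrightarrow\frac1T\,\E\,\Lambda_T^\kappa\big(t\mapsto v(s-\omega\cdot W_t)\big).
\]
Since $dz=\eps(\varrho_\Delta-\eps s)^{d-1}ds\,d\Hd(\omega)$, Fatou's lemma bounds the lower limit from below by $\varrho^{d-1}|\partial E|\,J_T^\kappa(v)$. Finally, $J_T^\kappa(v)\ge\tau_T^\kappa$.
\end{proof}

\subsection{From a ball to any interface}

By the differentiation theorem for measures and De Giorgi's structure theorem, the limit
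\[
\vartheta=\lim_{r\to0}\frac{\nu(\bar B(z_0,r))}{\omega_{d-1}r^{d-1}}
\]
exists and is finite at $\Hd$-almost every $z_0\in\partial^*G$, where $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$. It is the density of the part of $\nu$ that is absolutely continuous with respect to $\Hd|_{\partial^*G}$. Fix such a point. It remains to prove that $\vartheta\ge\tau_T^\kappa$.

For $y\in\partial E$, let $I_y$ be an isometry that sends $y$ to $z_0$, and the inner normal of $E$ at $y$ to that of $G$ at $z_0$. Fix a small $\eta>0$. Both sets blow up to half-spaces, so there is $r_0<1$ such that for all $r\le r_0$ and $y\in\partial E$,
\begin{equation}\label{eq:blow}
\nu(\bar B(z_0,r))\le(\vartheta+\eta)\,\Hd(\partial E\cap B(y,r)),\qquad\int_{B(y,r)}|\one_G\circ I_y-\one_E|\le\eta^2r^d.
\end{equation}
Vitali's theorem gives finitely many disjoint closed balls $\bar B(y_j,r_j)$, with $y_j\in\partial E$ and $r_j\le r_0$, that cover $\partial E$ up to a set of area at most $\eta$. Disjointness implies $\sum_jr_j^{d-1}\le C$.

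Let $\tilde u=u_\Delta\circ I_{y_j}$ on each $B(y_j,r_j)$, and $\tilde u=\one_E$ elsewhere. For $t\in[1-2\eta,1-\eta]$, let
\[
\Omega_t=\bigcup_jB(y_j,tr_j),\qquad U^t=\tilde u\,\one_{\Omega_t}+\one_E\one_{\Omega_t^c}.
\]
The Lipschitz property of $\Psi$ and the change of variables $y=z+S_i$ give
\begin{equation}\label{eq:glue}
\int_{\R^d}e(U^t,z)\,dz\le\int_{\Omega_t}e(\tilde u,z)\,dz+\int_{\Omega_t^c}e(\one_E,z)\,dz+\frac{e^T}{m\eps}\sum_{i=1}^m\int|\tilde u-\one_E|(y)\,q_{i,t}(y)\,dy,
\end{equation}
where $q_{i,t}(y)$ is the probability that exactly one of $y$ and $y-S_i$ lies in $\Omega_t$. We bound the three terms in turn.

\emph{First term.} By \eqref{eq:range}, a walk started in $B(y_j,(1-\eta)r_j)$ stays in $B(y_j,r_j)$ except with probability $O(\Delta)$. The distribution of the walk is invariant under orthogonal maps. Hence, uniformly in $t$, the first term is at most
\[
\sum_j\nu(\bar B(z_0,r_j))+o(1)\le(\vartheta+\eta)|\partial E|+o(1).
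\]

\emph{Second term.} By the first point of Lemma~\ref{lem:Psi},
\[
e(\one_E,z)\le\frac T\eps\,\Pbb\Big(\eps\max_{s\le T}|W_s|\ge\big||z|-1\big|\Big).
\]
The finite measures with these densities converge weakly to $C\,\Hd|_{\partial E}$. The set $\Omega_{1-2\eta}^c$ is closed and contains $\Omega_t^c$. So the second term is at most $C\,\Hd(\partial E\setminus\Omega_{1-2\eta})+o(1)\le C\eta+o(1)$.

\emph{Third term.} Let $y\in B(y_j,r_j)$. Except with probability $O(\Delta)$, the point $y-S_i$ lies in none of the other balls. In that case, the values of $t$ for which $\Omega_t$ separates $y$ from $y-S_i$ form an interval of length at most $|S_i|/r_j$. Since $\E|S_i|\le\eps\sqrt{dT}$, the average of the third term over $t$ is at most
\[
\sum_j\frac C{\eta r_j}\int_{B(y_j,r_j)}|\tilde u-\one_E|+o(1)\le C\eta\sum_jr_j^{d-1}+o(1)\le C\eta+o(1),
\]
where we used $u_\Delta\to\one_G$ and \eqref{eq:blow}.

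Choose $t=t_\Delta$ for which the third term does not exceed its average. The function $U^{t_\Delta}$ vanishes outside $B_2$, and $\limsup\|U^{t_\Delta}-\one_E\|_1\le\eta^2\sum_jr_j^d\le C\eta$. Lemma~\ref{lem:ball} and \eqref{eq:glue} yield
\[
(1-C\eta)\,\tau_T^\kappa\,|\partial E|\le(\vartheta+\eta)|\partial E|+C\eta.
\]
Letting $\eta\to0$ gives $\vartheta\ge\tau_T^\kappa$.

\section{Construction of good parameters}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:upper}}

Here $\kappa=0$. Let $\mathcal R=\max_{[0,T]}W-\min_{[0,T]}W$ for a one-dimensional $W$. This is the length of the set of $s$ such that $s+W$ vanishes somewhere on $[0,T]$, and $\E\mathcal R\le2\sqrt T$.

\paragraph{The one-dimensional cost.}
Choose a profile $v$ with $J_T(v)\le\tau_T+1/T$. Let $\tilde v=0$ on $(-\infty,-T)$, $\tilde v=1$ on $(T,\infty)$, and $\tilde v=(v\vee e^{-T})\wedge(1-e^{-T})$ on $[-T,T]$. Write $c_\infty$ for the cost $c_T$ without truncation. Then
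\begin{equation}\label{eq:clip}
c_\infty(\tilde v(s),\sigma)\le c_T(v(s),\sigma)+2e^{-T}\one_{|s|\le T}\qquad\text{if }|s|\le T\text{ or }\sigma=\one_{s>0}.
\end{equation}
For $s\in\R$, let $s_i=s+W_{(i-1)/L}$. In order to concatenate windows, we pin the labels at both ends and define
\[
\Psi^\circ(s)=\min\Big\{\sum_{i=1}^mc_\infty(\tilde v(s_i),\sigma_i)+LN(\sigma_1^{m+1})\ :\ \sigma_1=\one_{s_1>0},\ \sigma_{m+1}=\one_{s_{m+1}>0}\Big\}.
\]
We claim that, for a numerical sequence $\delta_T\to0$,
\begin{equation}\label{eq:1d}
\limsup_{\Delta\to0}\frac1m\int_\R\E\Psi^\circ(s)\,ds\le\tau_T+\delta_T.
\end{equation}

Write $\Psi_s=\Psi(v(s_1),\dots,v(s_m))$ and $n_s=\#\{i\le m:|s_i|\le T\}$. There are three cases, according to the path of $s+W$ on $[0,T]$.
\begin{itemize}
\item It does not vanish. The constant path with the label of its side is then optimal for $\Psi_s$ and satisfies the pinning conditions. By \eqref{eq:clip}, $\Psi^\circ(s)\le\Psi_s+2e^{-T}n_s$.

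\item It vanishes and stays in $[-T,T]$. Take an optimal path for $\Psi_s$, replace its first label by the pinned one and append the last pinned label. This does not increase the running cost and adds at most two jumps. So $\Psi^\circ(s)\le\Psi_s+2e^{-T}n_s+2L$.

\item It vanishes and leaves $[-T,T]$, which forces $\mathcal R>T$. Start from the pinned label, and switch only when $s_i$ lies outside $[-T,T]$ on the side opposite to the current label, or at the last step if needed. The running cost is at most $mT$. There are at most $2+\mathcal N$ jumps, where $\mathcal N$ counts the steps made during $[0,T]$ by the simple random walk on $\mathbb Z$ embedded in $W$. This case contributes at most
\[
\delta'_T=\E\big[\mathcal R\,\one_{\mathcal R>T}\,(T+(2+\mathcal N)/T)\big]
\]
to \eqref{eq:1d}. Since $\E\mathcal N^2=O(T^2)$, $\E\mathcal R^4=O(T^2)$ and $\Pbb(\mathcal R>T)\le4e^{-T/8}$, H\"older's inequality gives $\delta_T'\to0$.
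\end{itemize}
As $v$ is monotone, $\int|v(s+a)-v(s+a')|\,ds\le|a-a'|$. The second and fifth points of Lemma~\ref{lem:Psi} thus give $m^{-1}\int\E\Psi_s\,ds\le J_T(v)+e^TL^{-1/2}$. Also $\int n_s\,ds=2Tm$. This proves \eqref{eq:1d} with $\delta_T=1/T+4Te^{-T}+4/\sqrt T+\delta_T'$.

\paragraph{The parameter.}
From now on, implicit constants may depend on $A$ and $T$. Let $\Sigma$ be the union of the faces of $A$, and $\Sigma'$ the union of their relative boundaries, which is empty when $d=1$. For small $r$, a point within distance $r$ of two different faces is within distance $O(r)$ of $\Sigma'$. Let $x^\circ(z)$ be the label of $z$, and choose a unit normal $\mathbf n$ for each face.

A point $z$ at distance at most $T\eps$ from $\Sigma$ and at least $\eps L$ from $\Sigma'$ can be written $z=\zeta+\eps s\,\mathbf n$, with $|s|\le T$ and $\zeta$ in a unique face. For such a point, let $w(z)$ give mass $\tilde v(s)$ to the label on the side of $\mathbf n$, and mass $1-\tilde v(s)$ to the label on the other side. At all other points, let $w(z)$ be the Dirac mass at $x^\circ(z)$. Then $w_{x^\circ(z)}(z)\ge1/2$ outside $\Sigma$, and $\mu_x:=\int w_x\,d\mu=1/K+O(\eps)$. Define
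\[
\gamma_x=w_x/\mu_x,\qquad\Q(x,x')=e^{-L}\quad\text{for }x\ne x'.
\]
Clearly $\theta_\Delta\to A$. In the rest of this proof, $w$ denotes the function just constructed.

\paragraph{Reduction to one window.}
Let
\[
\Phi^\circ(y_1^{m+1})=\min\Big\{-\sum_{i=1}^m\log w_{x_i}(y_i)+LN(x_1^{m+1})\ :\ x_1=x^\circ(y_1),\ x_{m+1}=x^\circ(y_{m+1})\Big\}.
\]
The path $x_i=x^\circ(y_i)$ shows that $\Phi^\circ\le2mL$. Concatenate minimizers on consecutive windows into one path $(X_i)$, and bound the likelihood from below by the term of this path. The diagonal entries of $\Q$ are $1-O(\sqrt\Delta)$, so
\[
\D(\theta_\Delta)\le\frac1m\E^*\Phi^\circ(Y_1^{m+1})+\sup_i\E^*\log(K\mu_{X_i})+O(\sqrt\Delta).
\]
The path has finite cost, so $X_i=x^\circ(Y_i)$ unless $Y_i$ is within $T\eps$ of $\Sigma$. That event has probability $O(\eps)$. The partition is balanced, so Jensen's inequality gives $\E^*\log(K\mu_{x^\circ(Y_i)})=K^{-1}\sum_x\log(K\mu_x)\le0$. Since $\log(K\mu_x)=O(\eps)$, the middle term is at most $O(\eps^2)$. Hence
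\begin{equation}\label{eq:onewindow}
\D(\theta_\Delta)\le\frac1m\E^*\Phi^\circ(Y_1^{m+1})+o(\eps).
\end{equation}

\paragraph{Integration along the faces.}
Choose $R$ such that $\Sigma\subset B_{R-2}$. By the proof of Lemma~\ref{lem:loc}, except on an event of probability $O(\Delta)$, a path of $Z$ that starts outside $B_R$ stays outside $B_{R-1}$ during the window. In that case $\Phi^\circ=0$. Lemma~\ref{lem:loc}, applied to $\Phi^\circ/(2mL)$, gives
\[
\frac1m\E^*\Phi^\circ(Y_1^{m+1})\le\frac{1+o(1)}m\int_{B_R}\E\Phi^\circ(z+S_1,\dots,z+S_{m+1})\,p(z)\,dz+O(L\Delta).
\]
By \eqref{eq:range}, we may restrict to $\max_i|S_i|\le\eps L$, with another error $O(L\Delta)=o(\eps)$. Then only the points $z$ within $2\eps L$ of $\Sigma$ contribute. Those within $\eps L^2$ of $\Sigma'$ have volume $O(\eps^2L^4)$ and contribute $O(\eps^2L^5)=o(\eps)$.

Every remaining point is of the form $z=\zeta+\eps s\,\mathbf n$. On $\bar B(z,\eps L)$, the function $w$ is given by the profile $\tilde v$ across a single face. So $\Phi^\circ$ is at most $\Psi^\circ(s)$, computed with the Brownian motion $\mathbf n\cdot W$. By uniform continuity of $p$ on $B_R$,
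\[
\frac1m\E^*\Phi^\circ(Y_1^{m+1})\le\eps\,(\Per(A)+o(1))\,\frac1m\int_\R\E\Psi^\circ(s)\,ds+o(\eps).
\]
Together with \eqref{eq:1d} and \eqref{eq:onewindow}, this proves the proposition.

\subsection{Proof of Lemma~\ref{lem:dens}}

We use the theorem of Braides et al.\ (2017) in the following form. \emph{A partition of an open cube into finitely many sets of finite perimeter is the $\mathbf L^1$ limit of polyhedral partitions of the cube, with convergence of the total area of the interfaces inside the cube.} By lower semicontinuity on open subsets, the area measures then converge weakly. Since $p$ is bounded and continuous on the cube, the weighted perimeters converge as well.

Apply this in the cube $\mathcal C_R=(-R,R)^d$, and give the label $1$ to its complement. The boundary adds at most $\int_{\partial\mathcal C_R}p\,d\Hd$ to the perimeter. This quantity is integrable in $R$, so it tends to zero along a sequence $R\to\infty$. We obtain polyhedral partitions $A^j\to A$ with $\limsup_j\Per(A^j)\le\Per(A)$. It remains to correct their masses.

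Suppose $d\ge2$. Let $\Gamma$ be the union of $K$ cubes of side $r$, centred at density points of $A_1,\dots,A_K$. For large $j$, $\mu(A^j_x\setminus\Gamma)<1/K$ for all $x$. Cut $\Gamma$ by $K-1$ parallel hyperplanes so as to give each cell exactly its missing mass. This changes the partition on a set of measure $O(r^d)$ and adds $O(r^{d-1})$ to its perimeter. A diagonal argument as $r\to0$ concludes.

If $d=1$, then $A$ has locally finitely many cut points, and we may take $A^j$ equal to $A$ on growing intervals. Choose $K-1$ cut points of $A$ such that the pairs of labels that they separate form a spanning tree of $[K]$. Moving these points transfers any prescribed small masses along the edges of the tree. The imbalance of $A^j$ can therefore be corrected by displacements that tend to zero. By continuity of $p$, they change the perimeter by $o(1)$.

\section{Remaining proofs}\label{app:rest}

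\subsection{Proof of Lemma~\ref{lem:const}}\label{app:const}

\paragraph{Lower bound.}
For any step function $\sigma$, the difference $|f(t)-f(t+2)|$ is at most $|f(t)-\sigma_t|+|f(t+2)-\sigma_{t+2}|$ plus the number of jumps of $\sigma$ in $(t,t+2]$. Integrating in $t$ gives
\[
\int_0^{T-2}|f(t)-f(t+2)|\,dt\le2\Lambda_T(f).
\]
If $J_T(v)<\infty$, then $v\wedge(1-v)$ is integrable, so $v$ has limits $0$ and $1$ at infinity. Hence $\int|v(s+a)-v(s+a')|\,ds=|a-a'|$. It follows that $2TJ_T(v)\ge(T-2)\E|W_2|=2(T-2)/\sqrt\pi$.

\paragraph{Upper bound.}
Let $v$ increase linearly from $0$ to $1$ on $[-a/2,a/2]$, and extend $W$ to negative times. Let $\sigma_t=1$ if, at time $t$, the process $s+W$ has visited $[a/2,\infty)$ more recently than $(-\infty,-a/2]$. Let $\sigma_t=0$ otherwise.

Under the measure $ds\otimes\Pbb$, the process $s+W$ is stationary and reversible. Given that its position at time $t$ is $y$, the gambler's ruin formula shows that $\sigma_t=1$ with probability $v(y)$. The running cost per unit time is thus at most
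\[
-\int\big(v\log v+(1-v)\log(1-v)\big)=a/2.
\]
Summed over $s\in s_0+a\mathbb Z$, the jumps of $\sigma$ are the steps of the random walk embedded in $W$ on a grid of mesh $a$. These steps occur at rate $a^{-2}$. Integrating over $s_0\in[0,a]$ gives $1/a$ jumps per unit time. So $J_T(v)\le a/2+1/a$, and $a=\sqrt2$ gives $\tau_T\le\sqrt2$.

\paragraph{Scaling.}
Upward and downward jumps alternate, so $N+\kappa N_\downarrow\ge\alpha N-\kappa/2$. When $s+W$ does not vanish, a constant path is optimal whatever the cost of the jumps. Thus, for $f(t)=v(s+W_t)$,
\[
\Lambda_T^\kappa(f)\ge\inf_\sigma\Big\{\int_0^Tc_{T/\alpha}(f(t),\sigma_t)\,dt+\alpha N(\sigma)\Big\}-\frac\kappa2\one_{\{s+W\text{ vanishes on }[0,T]\}}.
\]
Substitute $t=\alpha t'$ and $s=\sqrt\alpha\,s'$. Brownian scaling gives
\[
J_T^\kappa(v)\ge\sqrt\alpha\,J_{T/\alpha}\big(v(\sqrt\alpha\,\cdot)\big)-\frac{\kappa\,\E\mathcal R}{2T},
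\]
and $\E\mathcal R\le2\sqrt T$ concludes.

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

The autoregression is the stationary solution of $dZ_t=-\frac12Z_t\,dt+dW^*_t$, sampled with $\rho=e^{-\Delta/2}$. Here $\mu$ is the standard Gaussian measure, $I_\Delta=-\frac d2\log(1-\rho^2)$ and $\eps^2\sim(1-\rho)\log\frac1{1-\rho}$.

Milman and Neeman (2022, Theorems~1.1 and~1.2) prove that for $2\le K\le d+1$, the partitions with prescribed positive Gaussian masses and least Gaussian perimeter are, up to null sets, exactly the Voronoi partitions of $K$ equidistant points that have those masses. For equal masses the simplex can be taken centred at the origin. Indeed, a nonzero translation parallel to the simplex maps one cell strictly inside itself, and so changes its mass.

The Gaussian measure is a product, so we may compute the perimeter in $\R^K$, with $A_x=\{z:z_x=\max_kz_k\}$. The outer normal of $A_x$ has $x$-th coordinate $-1/\sqrt2$. Integration by parts gives
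\[
m_K=\sum_x\int_{A_x}z_x\,p(z)\,dz=\frac1{\sqrt2}\sum_x\int_{\partial A_x}p\,d\mathcal H^{K-1}=\sqrt2\,P_K(\mu).
\]
Theorem~\ref{th:best} concludes.

\subsection{Proof of Corollary~\ref{cor:mle}}\label{app:mle}

Let $r(\Delta)$ be the supremum of $\dist(\theta)$ over all $\theta$ such that $\D(\theta)\le\inf_{\Theta_K}\D+\Delta$. By Theorem~\ref{th:best}, $r(\Delta)\to0$. It is therefore enough to prove that for fixed $\Delta$, almost surely,
\[
\lim_{M\to\infty}\lim_{n\to\infty}\D(\hat\theta_{M,n})=\inf_{\Theta_K}\D.
\]

The set $\Theta_{K,M}$ is compact and finite-dimensional, and its coordinates are bounded away from zero. The normalized log-likelihood is thus Lipschitz on it, uniformly in $n$ and in the data. It converges almost surely at each parameter (Leroux, 1992, Theorem~2), hence uniformly. So $\D(\hat\theta_{M,n})\to\min_{\Theta_{K,M}}\D$ almost surely.

It remains to approximate a given $\theta$ with $\D(\theta)<\infty$. Replacing $\Q$ by $(1-\eta)\Q+\eta/K$ increases $\D$ by at most $-\log(1-\eta)$, so we may assume that $\Q$ has positive entries. For a probability measure $\Gamma$, let $\Pi_M\Gamma$ spread the mass of each cell of $\mathcal P_M$ proportionally to $\lambda$. Let $\Gamma_x=\gamma_x\mu$, and consider the emission distributions
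\[
\Gamma_x^M=(1-1/M)\,\Pi_M\Gamma_x+\lambda/M.
\]
Together with $\Q$, they define an element of $\Theta_{K,M}$ for large $M$.

By martingale convergence, $\Gamma_x^M\to\Gamma_x$ in total variation. Since $\bar\gamma>0$ almost everywhere, the associated functions $w^M$ converge to $w$ in $\mathbf L^1(\mu)$. The function $\Phi_\Q$ is Lipschitz in each argument for the $\ell^1$ norm, with constant $(\min\Q)^{-2}$. So the second term in Lemma~\ref{lem:dec} converges.

For the first term, write $\bar\Gamma$ and $\bar\Gamma^M$ for the averages over $x$. Then
\[
KL(\mu\|\bar\Gamma^M)\le KL(\mu\|\Pi_M\mu)+KL(\Pi_M\mu\|\Pi_M\bar\Gamma)-\log(1-1/M).
\]
The first divergence on the right equals $KL(\mu\|\lambda)-KL(\Pi_M\mu\|\lambda)$ and tends to zero. The second is at most $KL(\mu\|\bar\Gamma)$, by the data processing inequality. Hence $\limsup_M\min_{\Theta_{K,M}}\D\le\D(\theta)$, which completes the proof.

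\end{document}
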